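\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}

\newcommand{\rec}{\operatorname{rec}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\zb}{\overline{z}}
\newcommand{\wb}{\overline{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Infeasibility Detection by the Proportional-Integral Projected
Gradient Method: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infeasibility certificate is a vector showing that an optimization
problem, or its dual, has no feasible point. Yu and Topcu proved that the
increments of the proportional-integral projected gradient method (PIPG)
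converge, and that either their limit contains such a certificate or the
optimality residuals tend to zero. We give a short proof of this theorem for
the same problems and the same step sizes. Each iterate solves a problem with
shifted data exactly, and both certificates follow from its optimality
conditions at a fixed test point. The proof needs no asymptotic formula for
projections, Moreau decomposition, or range theorem, and it quotes no
convergence theorem for averaged operators.
\end{abstract}

\section{Introduction}
This paper concerns the conic optimization problem
\begin{equation}\label{opt: conic}
\begin{array}{ll}
\underset{z}{\mbox{minimize}} & \frac12 z^\top Pz+q^\top z\\
\mbox{subject to} & Hz-g\in\K,\enskip z\in\D,
\end{array}
\end{equation}
with data \(P\in\R^{n\times n}\), \(q\in\R^n\), \(H\in\R^{m\times n}\) and
\(g\in\R^m\). The objective is convex, \(\D\subseteq\R^n\) is a closed convex
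set, and \(\K\subseteq\R^m\) is a closed convex cone.

Two kinds of vectors show that \eqref{opt: conic} has no solution. A
\emph{certificate of primal infeasibility} is a vector \(\wb\) with
\begin{equation}\label{eqn: primal cert}
\inf_{z\in\D}\,\langle Hz-g,\wb\rangle>0=\sup_{y\in\K}\,\langle y,\wb\rangle.
\end{equation}
A \emph{certificate of dual infeasibility} is a recession direction \(\zb\)
of \(\D\) with
\begin{equation}\label{eqn: dual cert}
H\zb\in\K,\quad P\zb=0,\quad \langle q,\zb\rangle<0.
\end{equation}
Yu and Topcu \cite[Thm.~1]{yu2021} showed that the
\emph{proportional-integral projected gradient method (PIPG)} produces these
certificates as limits of its increments.

The difficult step in theorems of this type is to prove that the limits are
certificates. For general convex sets, earlier proofs either study projections
along diverging sequences \cite{yu2021,banjac2021asymptotic,yu2022} or use a
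formula for the range of a displacement operator
\cite{banjac2021minimal,jiang2023}. Both approaches also import the existence
of the limits from nonexpansive operator theory \cite{pazy,bbr}.

We prove the full theorem without these tools. The \(j\)-th iterate of PIPG
satisfies the optimality conditions of \eqref{opt: conic} exactly, once
\((q,g)\) is replaced by a shifted pair \((q^j,g^j)\). Complementarity removes
the term that couples the two diverging iterates, which leaves one inequality
for each fixed \(z\in\D\). Dividing it by \(j^2\) gives \(P\zb=0\). Dividing
it by \(j\) gives the estimate behind both \eqref{eqn: primal cert} and
\eqref{eqn: dual cert}. We also prove directly that the increments converge.
The only results of convex analysis that we quote are the characterization of
a projection and the bipolar theorem.

Section~\ref{sec: prelim} fixes notation and compares the earlier proofs.
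Section~\ref{sec: pipg} derives the theorem from a proposition and two lemmas,
whose proofs form the appendices. Section~\ref{sec: conclusions} concludes.

\section{Preliminaries and related work}\label{sec: prelim}

\subsection{Notation and preliminaries}
We write \(\norm{\cdot}\) for the Euclidean norm of a vector and for the
spectral norm of a matrix. The \emph{increments} of a sequence \(\{x^j\}\) are
\(\Delta x^j\coloneqq x^j-x^{j-1}\). For a nonempty closed convex set \(\D\),
\(\pi_\D[x]\) is the point of \(\D\) nearest to \(x\), and \(d(x|\D)\) is the
distance from \(x\) to \(\D\). The normal cone at \(z\in\D\), the recession
cone, and the polar of a nonempty closed convex cone \(\K\) are
\begin{align*}
N_\D(z)&\coloneqq\{y\mid\langle y,z'-z\rangle\le0,\ \forall z'\in\D\},\\
\rec\D&\coloneqq\{y\mid z'+y\in\D,\ \forall z'\in\D\},\\
\K^\circ&\coloneqq\{w\mid\langle w,y\rangle\le0,\ \forall y\in\K\}.
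\end{align*}
The two quoted results are \((\K^\circ)^\circ=\K\) \cite[Cor.~6.21]{rw} and
\cite[Thm.~3.16]{bc}
\begin{equation}\label{eqn: projection}
z=\pi_\D[x]\iff z\in\D\text{ and }x-z\in N_\D(z).
\end{equation}

The definition of the normal cone has two immediate consequences. Adding the
defining inequalities at two points gives
\begin{equation}\label{eqn: monotone}
y\in N_\D(z),\ y'\in N_\D(z')\ \Rightarrow\ \langle y-y',z-z'\rangle\ge0.
\end{equation}
For the set \(\K^\circ\), testing at \(0\) and at the points of
\(w+\K^\circ\), which include \(2w\), gives
\begin{equation}\label{eqn: complementarity}
y\in N_{\K^\circ}(w)\ \Rightarrow\ y\in\K,\enskip\langle y,w\rangle=0.
\end{equation}

Throughout, \(P,H,\D,\K\) are fixed. We call \((z,w)\in\D\times\K^\circ\) a
\emph{Karush--Kuhn--Tucker (KKT) pair for \((q',g')\)} if
\begin{equation}\label{eqn: KKT}
-Pz-q'-H^\top w\in N_\D(z),\enskip Hz-g'\in N_{\K^\circ}(w).
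\end{equation}
For \((q',g')=(q,g)\), these are the primal-dual optimality conditions of
\eqref{opt: conic}.

\subsection{Existing proofs of infeasibility detection}
The results in this subsection serve only for comparison.

\subsubsection{Asymptotic projection method}
Building on \cite{banjac2019}, Banjac and Lygeros
\cite{banjac2021asymptotic} analyze Douglas--Rachford splitting through a
four-part lemma on sequences with \(y^j/j\to\overline y\). The lemma describes
\(\pi_\D[y^j]\) and \(y^j-\pi_\D[y^j]\) in terms of \(\rec\D\) and its polar.
Yu and Topcu \cite{yu2021} apply it to both projections of PIPG. They then
obtain \(P\zb=0\) from Moreau's decomposition, prove two one-sided bounds, and
add four limit relations to show that both bounds are tight.

The closest later proof is that of Yu, Elango, A\c{c}{\i}kme\c{s}e and Topcu
\cite{yu2022}, for an extrapolated form of PIPG. It has the same structure and
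uses the same lemma. With equal primal and dual step sizes it assumes
\(\alpha\norm{P}+\alpha^2\norm{H}^2<1\), which for \(P\ne0\) is more
restrictive than Assumption~\ref{asp: step} below.

\begin{remark}
Brevity is not the only reason to avoid that lemma. Its fourth part, as quoted
in \cite[Lem.~6]{yu2021}, reads
\[
\lim_{j\to\infty}\tfrac1j\langle\pi_\D[y^j],y^j-\pi_\D[y^j]\rangle
=\sup_{z\in\D}\,\langle z,\pi_{(\rec\D)^\circ}[\overline y]\rangle,
\]
and this can fail. Take \(\D=\{(x_1,x_2)\mid x_2\ge x_1^2\}\), \(t=j^{1/3}\)
and \(y^j=(t,t^2)+t(2t,-1)\). Then \(\pi_\D[y^j]=(t,t^2)\) and
\(\overline y=0\), so the left side is \(1\) and the right side is \(0\). The
arguments in \cite{yu2021,yu2022} can be repaired, because they need only the
true statement that the lower limit is at least the right side.
\end{remark}

\subsubsection{Displacement range method}
Another approach identifies the limit of the increments as the least-norm
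point in the closed range of a displacement operator, and describes this range
through the domains of convex functions and their conjugates. Banjac
\cite{banjac2021minimal} takes this route for Douglas--Rachford splitting.
Jiang, Moursi and Vavasis \cite{jiang2023} take it for the primal-dual hybrid
gradient method, extending the results of \cite{applegate} on linear programs.
They first prove a range theorem for a sum of maximally monotone operators.

More recently, Baicev, Park, McInerney and Stellato \cite{baicev} obtained
certificates for a Condat--V\~u iteration \cite{condat,vu} closely related to
PIPG. Their problem is formulated with box constraints, and our comparison
does not extend to their proofs.

\section{Proportional-integral projected gradient method}\label{sec: pipg}
Algorithm~\ref{alg: PIPG} is the iteration of \cite[Alg.~3]{yu2021}. We omit
the stopping test, since the theorem concerns the infinite sequence.

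\begin{algorithm}[!ht]
\caption{The PIPG iteration}\label{alg: PIPG}
\begin{algorithmic}[1]
\Require \(\alpha>0\), any \(z^1\in\R^n\) and \(v^1\in\R^m\).
\For{\(j=2,3,\ldots\)}
\State \(w^j=\pi_{\K^\circ}[v^{j-1}+\alpha(Hz^{j-1}-g)]\)\label{line: w}
\State \(z^j=\pi_\D[z^{j-1}-\alpha(Pz^{j-1}+q+H^\top w^j)]\)\label{line: z}
\State \(v^j=w^j+\alpha H(z^j-z^{j-1})\)\label{line: v}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{asp: data}
We have \(P=P^\top\succeq0\), \(\D\) is a nonempty closed convex set, and
\(\K\) is a nonempty closed convex cone.
\end{assumption}

\begin{assumption}\label{asp: step}
We have \(\alpha>0\) and \(\alpha\mu<1\), where
\[
\mu\coloneqq\tfrac14\big(\lambda+\sqrt{\lambda^2+16\nu^2}\big)
\]
for some \(\lambda\ge\norm{P}\) and \(\nu\ge\norm{H}\).
\end{assumption}

The condition in \cite[Assumption~2]{yu2021} is \(\alpha\mu\le2-1/\gamma\) for
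some \(\gamma\in(\frac12,1)\), so it admits exactly the same step sizes. The
number \(\mu\) is the largest eigenvalue of
\(\begin{bsmallmatrix}\lambda/2&\nu\\ \nu&0\end{bsmallmatrix}\), and
\(\alpha\mu<1\) is equivalent to \(\frac12\alpha\lambda+\alpha^2\nu^2<1\).

We begin with two properties of the iteration. The first says that every
iterate solves a shifted problem. The second results from comparing two such
problems.

\begin{proposition}\label{prop: PIPG}
Under Assumptions~\ref{asp: data} and~\ref{asp: step}, the iterates of
Algorithm~\ref{alg: PIPG} have the following properties for all \(i,j\ge2\).
\begin{enumerate}
\item \((z^j,w^j)\) is a KKT pair for \((q^j,g^j)\), where
\begin{equation}\label{eqn: shift}
q^j\coloneqq q+\tfrac1\alpha\Delta z^j-P\Delta z^j,\enskip
g^j\coloneqq g+\tfrac1\alpha\Delta v^j.
\end{equation}
\item With \(\xi^j\coloneqq(z^j,v^j)\) and \(c\coloneqq1-\alpha\mu>0\),
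\begin{equation}\label{eqn: contraction}
\norm{\xi^j-\xi^i}^2+c\norm{\Delta\xi^j-\Delta\xi^i}^2
\le\norm{\xi^{j-1}-\xi^{i-1}}^2.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app: PIPG}.
\end{proof}

The next two lemmas make no reference to the algorithm. One provides the
limits, and the other turns them into certificates.

\begin{lemma}\label{lem: increments}
If a sequence \(\{\xi^j\}_{j\ge1}\) in \(\R^p\) satisfies
\eqref{eqn: contraction} for some \(c>0\) and all \(i,j\ge2\), then
\(\Delta\xi^j\) converges.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app: increments}.
\end{proof}

\begin{lemma}\label{lem: certificates}
Under Assumption~\ref{asp: data}, let \((z^j,w^j)\) be any KKT pair for any
data \((q^j,g^j)\), for each \(j\ge2\). Suppose that
\[
(q^j,g^j)\to(q^\infty,g^\infty),\qquad\tfrac1j(z^j,w^j)\to(\zb,\wb).
\]
Then \(\zb\in\rec\D\), \(\wb\in\K^\circ\), \(H\zb\in\K\), \(P\zb=0\), and
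\begin{equation}\label{eqn: zero}
\langle q^\infty,\zb\rangle
=\inf_{z\in\D}\,\langle Hz-g^\infty,\wb\rangle=0.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app: certificates}.
\end{proof}

\begin{remark}[Origin of the ideas]
Proposition~\ref{prop: PIPG} reorganizes the computations behind
\cite[Prop.~1, Lem.~3]{yu2021}. Shifted problems are a classical device for
augmented Lagrangian methods; see \cite{rockafellar1976,andrews}.

The conclusion of Lemma~\ref{lem: increments} is classical for averaged
operators \cite{pazy,bbr}, and versions for sequences appear in
\cite{rouhani}. Our proof combines a comparison of \(k\)-step displacements,
as in \cite{bbr,reich}, with the linear functional of Kohlberg and Neyman
\cite{kohlberg}, which we extract from the orbit in the manner of Karlsson
\cite{karlsson}.

The main simplification is the proof of Lemma~\ref{lem: certificates}. It ends
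with a chain of three inequalities. The outer two, and the plan of showing
that they are tight, come from \cite{banjac2019,banjac2021asymptotic,yu2021}.
Rescaling a variational inequality is also standard \cite{facchinei}. Our
contribution is to obtain both \(P\zb=0\) and the middle inequality from the
single estimate \eqref{eqn: master}. This replaces the asymptotic projection
lemma, Moreau's decomposition, and the four limit relations.
\end{remark}

We can now prove \cite[Thm.~1]{yu2021}, together with the exact identities of
\cite[Lem.~4]{yu2021}.

\begin{theorem}[Yu and Topcu]\label{thm: main}
Under Assumptions~\ref{asp: data} and~\ref{asp: step}, the iterates of
Algorithm~\ref{alg: PIPG} satisfy
\[
z^j-z^{j-1}\to\zb\in\rec\D,\qquad w^j-w^{j-1}\to\wb\in\K^\circ
\]
for some vectors \(\zb,\wb\) with
\begin{equation}\label{eqn: identities}
\langle q,\zb\rangle=-\tfrac1\alpha\norm{\zb}^2,\quad
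\inf_{z\in\D}\,\langle Hz-g,\wb\rangle=\tfrac1\alpha\norm{\wb}^2.
\end{equation}
Moreover:
\begin{enumerate}
\item If \(\zb=0\) and \(\wb=0\), then
\begin{equation}\label{eqn: residuals}
\begin{aligned}
d(-Pz^j-q-H^\top w^j|N_\D(z^j))&\to0,\\
d(Hz^j-g|N_{\K^\circ}(w^j))&\to0.
\end{aligned}
\end{equation}
\item If \(\wb\ne0\), then \(\wb\) satisfies \eqref{eqn: primal cert}.
\item If \(\zb\ne0\), then \(\zb\) satisfies \eqref{eqn: dual cert}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop: PIPG} and Lemma~\ref{lem: increments},
\((\Delta z^j,\Delta v^j)\) has a limit \((\zb,\wb)\). Line~\ref{line: v}
gives, for \(j\ge3\),
\[
\Delta w^j=\Delta v^j-\alpha H(\Delta z^j-\Delta z^{j-1})\to\wb.
\]
Averaging the increments yields \(\frac1j(z^j,w^j)\to(\zb,\wb)\). The data in
\eqref{eqn: shift} converge to
\[
q^\infty=q+\tfrac1\alpha\zb-P\zb,\qquad g^\infty=g+\tfrac1\alpha\wb.
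\]
Lemma~\ref{lem: certificates} therefore gives \(\zb\in\rec\D\),
\(\wb\in\K^\circ\), \(H\zb\in\K\) and \(P\zb=0\), and \eqref{eqn: zero}
becomes \eqref{eqn: identities}. Since \(\wb\in\K^\circ\) and \(0\in\K\), we
have \(\sup_{y\in\K}\langle y,\wb\rangle=0\). This proves statements 2 and 3.

Because \((z^j,w^j)\) is a KKT pair for \((q^j,g^j)\), the distances in
\eqref{eqn: residuals} are at most \(\norm{q^j-q}\) and \(\norm{g^j-g}\). Both
bounds tend to zero when \(\zb=0\) and \(\wb=0\), which proves statement 1.
\end{proof}

\begin{remark}
The statement of \cite[Thm.~1]{yu2021} prints \(\wb\in\K\). This is a misprint
for \(\wb\in\K^\circ\), which appears in its proof and in
\cite[Lem.~4]{yu2021}. For example, \(\K=\{0\}\subset\R\), \(H=0\) and \(g=1\)
give \(\wb=-\alpha\notin\K\).
\end{remark}

The same argument identifies the limits, as the displacement range method does
for other algorithms \cite{banjac2021minimal,jiang2023}. Consider the closed
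convex sets
\begin{align*}
\mathbb S&\coloneqq\operatorname{cl}\{Hz-g-y\mid z\in\D,\ y\in\K\},\\
\mathbb T&\coloneqq\{y\in\rec\D\mid Py=0,\ Hy\in\K\}.
\end{align*}
We have \(g^j-g=(Hz^j-g)-(Hz^j-g^j)\in\mathbb S\), so
\(\wb/\alpha\in\mathbb S\). By \eqref{eqn: identities} and
\(\wb\in\K^\circ\), every \(x\in\mathbb S\) satisfies
\(\langle x-\wb/\alpha,\wb\rangle\ge0\). Next, the derivation of
\eqref{eqn: left} in Appendix~\ref{app: certificates} works with any
\(y\in\mathbb T\) in place of \(\zb\). Together with \eqref{eqn: zero}, it
gives \(\langle q+\zb/\alpha,y-\zb/\alpha\rangle\ge0\). Hence, by
\eqref{eqn: projection},
\[
\wb=\alpha\,\pi_{\mathbb S}[0],\qquad\zb=\alpha\,\pi_{\mathbb T}[-q].
\]
In particular, the limits do not depend on the initial point, and each is
nonzero whenever a certificate of its kind exists.

\section{Conclusions}\label{sec: conclusions}
The infeasibility detection theorem for PIPG follows from the fact that the
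iterates are KKT pairs for shifted data. Comparing two iterates shows that the
increments converge. Comparing one iterate with a fixed point of the set
\(\D\) leads to the certificates.

We have not addressed the questions raised in \cite{yu2021} about larger step
sizes and inexact projections. Lemma~\ref{lem: certificates} does not involve
the step size, so for the first question it remains only to decide when the
increments converge.

\appendices

\section{Proof of Proposition~\ref{prop: PIPG}}\label{app: PIPG}
\begin{proof}
By \eqref{eqn: shift} and \(w^j=v^j-\alpha H\Delta z^j\),
lines~\ref{line: w} and~\ref{line: z} can be written as
\begin{align*}
w^j&=\pi_{\K^\circ}[w^j+\alpha(Hz^j-g^j)],\\
z^j&=\pi_\D[z^j-\alpha(Pz^j+q^j+H^\top w^j)].
\end{align*}
By \eqref{eqn: projection}, this is the first claim.

For the second, write \((a,b)=\xi^j-\xi^i\),
\((s,t)=\Delta\xi^j-\Delta\xi^i\) and \(e=w^j-w^i=b-\alpha Hs\). Applying
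\eqref{eqn: monotone} to the KKT pairs with indices \(i\) and \(j\) gives
\[
\langle s+\alpha P(a-s)+\alpha H^\top e,a\rangle\le0,\quad
\langle t-\alpha Ha,e\rangle\le0.
\]
The terms \(\alpha\langle Ha,e\rangle\) cancel in the sum, so
\begin{align*}
\langle s,a\rangle+\langle t,b\rangle
&\le\alpha\big(\langle P(s-a),a\rangle+\langle t,Hs\rangle\big)\\
&\le\alpha\big(\tfrac\lambda4\norm{s}^2+\nu\norm{s}\norm{t}\big)\\
&\le\tfrac{\alpha\mu}2\big(\norm{s}^2+\norm{t}^2\big).
\end{align*}
The second step uses \(\langle P(a-\frac s2),a-\frac s2\rangle\ge0\). The
third holds because \(\mu\) is the largest eigenvalue of
\(\begin{bsmallmatrix}\lambda/2&\nu\\ \nu&0\end{bsmallmatrix}\). Inserting
this bound into the expansion of
\(\norm{\xi^{j-1}-\xi^{i-1}}^2=\norm{a-s}^2+\norm{b-t}^2\) gives
\eqref{eqn: contraction}.
\end{proof}

\section{Proof of Lemma~\ref{lem: increments}}\label{app: increments}
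\begin{proof}
For \(j=i+1\), inequality \eqref{eqn: contraction} reads
\[
\norm{\Delta\xi^{i+1}}^2+c\norm{\Delta\xi^{i+1}-\Delta\xi^i}^2
\le\norm{\Delta\xi^i}^2.
\]
So \(\norm{\Delta\xi^i}\) decreases to some \(\ell\ge0\), and
\(\Delta\xi^{i+1}-\Delta\xi^i\to0\). We may assume \(\ell>0\). For fixed
\(k\), we have \(\xi^{i+k}-\xi^i-k\Delta\xi^i\to0\) as \(i\to\infty\), so
\eqref{eqn: contraction} gives
\[
\norm{\xi^{1+k}-\xi^1}\ge\norm{\xi^{i+k}-\xi^i}\to k\ell.
\]
Thus \(r_j\coloneqq\norm{\xi^j}\ge(j-1)\ell-r_1\). In particular
\(r_j\to\infty\), and the bounded sequence \(r_j-r_{j-1}\) has upper limit at
least \(\ell\). Choose a subsequence of indices \(j\) along which
\(r_j-r_{j-1}\) tends to this upper limit and \(\xi^j/r_j\) tends to a unit
vector \(u\).

Fix \(i\ge2\). Expanding
\(\norm{\xi^j-\xi^i}^2\le\norm{\xi^{j-1}-\xi^{i-1}}^2\) gives
\[
r_j^2-r_{j-1}^2\le2\langle\xi^j,\Delta\xi^i\rangle
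+\big[2\langle\Delta\xi^j,\xi^{i-1}\rangle+r_{i-1}^2-r_i^2\big],
\]
where the bracket is bounded in \(j\). Dividing by
\(r_j+r_{j-1}=2r_j+O(1)\) and passing to the limit along the subsequence, we
obtain \(\ell\le\langle u,\Delta\xi^i\rangle\). Since \(u\) does not depend on
\(i\),
\[
\norm{\Delta\xi^i-\ell u}^2\le\norm{\Delta\xi^i}^2-\ell^2\to0
\quad\text{as }i\to\infty.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem: certificates}}\label{app: certificates}
\begin{proof}
For \(z\in\D\), the points \((1-\frac1j)z+\frac1jz^j\) lie in \(\D\) and tend
to \(z+\zb\). Hence \(\zb\in\rec\D\). We have \(w^j\in\K^\circ\) and, by
\eqref{eqn: complementarity}, \(Hz^j-g^j\in\K\). Dividing by \(j\) and taking
limits gives \(\wb\in\K^\circ\) and \(H\zb\in\K\).

For every \(z\in\D\), the first inclusion in \eqref{eqn: KKT} and the
orthogonality in \eqref{eqn: complementarity} give
\begin{equation}\label{eqn: master}
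\begin{aligned}
\langle Pz^j+q^j,z^j-z\rangle&\le\langle H(z-z^j),w^j\rangle\\
&=\langle Hz-g^j,w^j\rangle.
\end{aligned}
\end{equation}
Fix \(z\), so that the right side is \(O(j)\). Dividing by \(j^2\) and taking
limits gives \(\langle P\zb,\zb\rangle\le0\), hence \(P\zb=0\). Now drop the
nonnegative term \(\langle Pz^j,z^j\rangle\) from the left side and divide by
\(j\) instead. Since \(Pz^j/j\to P\zb=0\), the limit is
\begin{equation}\label{eqn: middle}
\langle q^\infty,\zb\rangle\le\langle Hz-g^\infty,\wb\rangle
\quad\text{for all }z\in\D.
\end{equation}

Taking \(z=z^j+\zb\in\D\) in the first line of \eqref{eqn: master} gives
\(-\langle q^j,\zb\rangle\le\langle H\zb,w^j\rangle\le0\), and so
\begin{equation}\label{eqn: left}
\langle q^\infty,\zb\rangle\ge0.
\end{equation}
Finally, \(Hz^j-g^j\in\K\) and \(\wb\in\K^\circ\) give
\begin{equation}\label{eqn: right}
\langle Hz^j-g^\infty,\wb\rangle\le\langle g^j-g^\infty,\wb\rangle\to0.
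\end{equation}
Since \(z^j\in\D\), inequalities \eqref{eqn: left}, \eqref{eqn: middle} and
\eqref{eqn: right} yield, in this order,
\[
0\le\langle q^\infty,\zb\rangle
\le\inf_{z\in\D}\,\langle Hz-g^\infty,\wb\rangle\le0.\qedhere
\]
\end{proof}

\end{document}
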